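# On the Gauss-Seidel Bilevel Decomposition Algorithm Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

DeMiguel and Nogales proved that their Gauss-Seidel bilevel decomposition algorithm (BDA) for partially separable nonlinear programs converges superlinearly when the active constraints of every subproblem have linearly independent gradients. We prove local Q-superlinear convergence of the same algorithm with no constraint qualification on either the subproblems or the whole problem. We assume Lipschitz second derivatives and a KKT point, with some active constraint, that satisfies strict complementarity and second-order sufficiency. In exchange, we need a suitably interior starting point and a narrower range of barrier and step-size parameters. With an explicit parameter rule, the R-order is at least the golden ratio. This order is sharp: a convex problem in two variables has starting points from which no parameter sequence that keeps the iterates near the solution does better. Both convergence results persist when the Newton step on each subproblem is replaced by a nearby, sufficiently accurate solution of a nonlinear penalty subproblem, computed by any method.

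*Key words*: decomposition algorithms; interior-point methods; degeneracy; order of convergence

*MSC subject classification*: Primary: 49M27; secondary: 90C30, 90C51

## 1. Introduction.

This paper concerns the *partially separable nonlinear program* (PSP)

$$
\min_{x,y_1,\dots,y_N}\ \sum_{j=1}^N F_j(x,y_j)\quad\text{s.t.}\quad c_j(x,y_j)\ge 0,\quad j=1,\dots,N, \tag{1}
$$

whose functions are smooth and possibly nonconvex. Each subsystem has its own *local* variables $y_j$, and only the *global* variables $x$ link the subsystems.

A *bilevel decomposition algorithm* (BDA) alternates between a master step in $x$ and $N$ independent subproblems. A *Schur interior-point method* (SIPM) takes Newton steps on the whole problem and distributes only the linear algebra. DeMiguel and Nogales [2] connected the two families through the *Gauss-Seidel BDA*, in which each subproblem is reevaluated at the new $x$ and then takes one interior-point step. They proved superlinear convergence [2, Theorem 5.1] under strict complementarity, second-order sufficiency, and the *strong linear independence constraint qualification* (SLICQ). The SLICQ asks that the usual LICQ hold for each subproblem with $x$ fixed.

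The SLICQ fails, for instance, as soon as one subsystem has more active constraints than local variables. The subproblem matrix is then singular at the solution. As a result, the Gauss-Seidel direction need not agree with the Newton direction to second order, and this agreement is the basis of the proof in [2].

The remedies we know of change the problem or the algorithm, and they retain the LICQ for (1). DeMiguel and Murray [1] use penalty reformulations and obtain superlinear convergence for a fixed smoothing parameter. DeMiguel and Nogales [2, §§6–7] apply a perturbed SIPM to an exact penalty reformulation. The closest later work is that of Lou et al. [7], who build on the barrier smoothing of Tu et al. [10]. They obtain superlinear convergence without the SLICQ by adding an extrapolation step. The local analyses of the distributed methods of Houska et al. [6] and Engelmann et al. [3] also assume the LICQ.

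For problems solved in integrated form, fast convergence despite dependent constraints is well established. See Wright [12] and Hager [4] for stabilized sequential quadratic programming, the latter with no constraint qualification, and Ralph and Wright [8] and Vicente and Wright [11] for interior-point methods. These results concern steps computed from a linearization of the whole problem, so they do not cover the Gauss-Seidel step.

We make three contributions. All are local, and the convergence results assume Lipschitz second derivatives, a nonempty active set, strict complementarity, and second-order sufficiency.

First, we remove both the SLICQ and the LICQ from [2, Theorem 5.1] without changing the iteration or reformulating the problem (Theorem 5.1). The multipliers may form an unbounded set, and the feasible set may have no interior. We restrict the starting point and parameters by conditions (9) and (10) below, which are stronger than their counterparts in [2]. Convergence is then Q-superlinear if the step-size parameter tends to one, and an explicit rule gives R-order at least

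$$\varphi=(1+\sqrt5)/2 .$$

The R-order is at least two under a curvature condition weaker than the SLICQ.

Second, we extend Q-superlinear convergence and the order $\varphi$ to a BDA that solves unconstrained nonlinear subproblems by any method, subject to a computable acceptance test (Theorem 6.1). This freedom to choose the subproblem solver is the practical motivation for BDAs given in [2].

Third, we show that $\varphi$ is optimal. On a convex example satisfying the LICQ, from suitable starting points, no parameter sequence that keeps the iterates near the solution gives a higher order (Theorem 7.1).

As a by-product, we find that the quadratic convergence of the perturbed SIPM [2, Theorem 7.1] also needs no constraint qualification (Theorem 8.1).

Sections 2 and 3 give the assumptions and the algorithms. Section 4 analyzes one iteration, and §5 proves the main theorem. General subproblem solvers are treated in §6, sharpness in §7, and the perturbed SIPM in §8. We close in §9.

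## 2. Notation and assumptions.

Stack the local variables into $y$, put $z=(x,y)$, and add slacks $r\in\mathbb R^m$. Problem (1) becomes

$$\min_{z,r}\ F(z)\quad\text{s.t.}\quad c(z)-r=0,\quad r\ge0. \tag{2}$$

From now on, $c_i$ is the $i$th scalar constraint. Let $\lambda$ and $\sigma$ be the multipliers of the equalities and the bounds, and write $w=(z,r,\lambda,\sigma)$ and $\hat y=(y,r,\lambda,\sigma)$. Let $\ell(z,\lambda)=F(z)-\lambda^Tc(z)$ and $H=\nabla^2_{zz}\ell$, and let $A=(A_x\ A_y)$ be the Jacobian of $c$. With $R=\operatorname{diag}(r)$, $\Sigma=\operatorname{diag}(\sigma)$, and $e$ the vector of ones, the perturbed Karush-Kuhn-Tucker (KKT) residual and its Jacobian are

$$
g(w;\mu)=\begin{pmatrix}\nabla_z\ell(z,\lambda)\\ \lambda-\sigma\\ r-c(z)\\ \mu e-R\sigma\end{pmatrix},\qquad
K(w)=\begin{pmatrix}H&0&-A^T&0\\0&0&I&-I\\-A&I&0&0\\0&-\Sigma&0&-R\end{pmatrix}. \tag{3}
$$

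We fix a KKT point $w^*$, so that $g(w^*;0)=0$ and $r^*,\sigma^*\ge0$. A star denotes evaluation at $w^*$. The active set is $\mathcal A=\{i:r_i^*=0\}$, and $\mathcal B$ is its complement.

**Assumption A.1.** *The functions $F$ and $c$ have Lipschitz continuous second derivatives near $z^*$.*

**Assumption A.2.** *The set $\mathcal A$ is nonempty, and $\sigma_i^*>0$ for all $i\in\mathcal A$.*

**Assumption A.3.** *Every $u\neq0$ with $(A^*u)_{\mathcal A}=0$ satisfies $u^TH^*u>0$.*

The case $\mathcal A=\emptyset$ is of no interest here, because the SLICQ then holds trivially. Define

$$V=\{v\in\mathbb R^m:v_{\mathcal B}=0,\ (A^*)^Tv=0\},\qquad V_y=\{v\in\mathbb R^m:v_{\mathcal B}=0,\ (A_y^*)^Tv=0\},$$

with orthogonal projectors $P$ and $P_y$. The LICQ means $V=\{0\}$, and the SLICQ means $V_y=\{0\}$. We assume neither. The next condition is used only to obtain a higher order. It holds under the SLICQ, and also whenever $c$ is affine in $x$.

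**Condition C.1.** *Every $v\in V_y$ satisfies $\sum_i v_i\nabla^2_{xx}c_i(z^*)=0$.*

Norms are Euclidean. Let $\mathcal N=\{(0,0,v,v):v\in V\}$, and define the seminorm $|\omega|=\operatorname{dist}(\omega,\mathcal N)$. The residual $g(\cdot\,;0)$ vanishes on $w^*+\mathcal N$. We denote the projection of $w$ onto this affine set by $w^\circ=(z^*,r^*,\lambda^\circ,\lambda^\circ)$. By A.2, it is a KKT point when $w$ is near $w^*$. To each $w$ we attach the numbers

$$
\begin{gathered}
\varepsilon=\|g(w;0)\|,\qquad d=|w-w^*|=\|w-w^\circ\|,\qquad p=\|z-z^*\|,\\
s=\min_{i\in\mathcal A}r_i,\qquad t=\max\big(\{r_i:i\in\mathcal A\}\cup\{\sigma_i:i\in\mathcal B\}\big).
\end{gathered}
$$

They satisfy $s\le t\le d$ and $p\le d$. A subscript $k$ denotes their values at an iterate $w_k$.

In estimates at a single point $w$, the constants $C$ and those implicit in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the problem and on the fixed numbers $\beta$ and $\kappa$ introduced below. The symbol $o(\cdot)$ refers to $w\to w^*$.

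## 3. The two algorithms.

We recall the algorithms from [2]. Write $g=(g_1,g_2)$ with $g_1=\nabla_x\ell$, and partition $K$ according to $w=(x,\hat y)$:

$$K=\begin{pmatrix}W&-\hat A^T\\-\hat A&M\end{pmatrix},\qquad S=W-\hat A^TM^{-1}\hat A. \tag{4}$$

The matrix $M$ has the form of $K$ in (3), with $H_{yy}$ and $A_y$ in place of $H$ and $A$. After a permutation, it is block diagonal with one block per subsystem.

### 3.1. Directions and step sizes.

Both algorithms obtain the master step from

$$S\,\Delta x=-\big(g_1+\hat A^TM^{-1}g_2(x,\hat y;\mu)\big). \tag{5}$$

The SIPM completes it to the Newton direction $\Delta w^N=-K^{-1}g(w;\mu)$ by solving

$$M\Delta\hat y^N=-g_2(x,\hat y;\mu)+\hat A\Delta x. \tag{6}$$

The Gauss-Seidel BDA passes the new global variables to the subproblems. Its direction is $\Delta w^G=(\Delta x,\Delta\hat y^G)$, where

$$M\Delta\hat y^G=-g_2(x+\Delta x,\hat y;\mu). \tag{7}$$

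Given a direction and $\gamma\in(0,1)$, let

$$\alpha_r=\min\Big\{1,\ \gamma\min_{i:\Delta r_i<0}(-r_i/\Delta r_i)\Big\},\qquad \Lambda=\operatorname{diag}(I,\alpha_rI,\alpha_\lambda I,\alpha_\sigma I), \tag{8}$$

where $\alpha_\lambda$ and $\alpha_\sigma$ are defined like $\alpha_r$, and an empty minimum is $+\infty$. Figure 1 states the Gauss-Seidel BDA. The SIPM uses (6) in place of (7).

> **Initialization:** Take $w_0$ with $r_0,\lambda_0,\sigma_0>0$.
>
> **For** $k=0,1,2,\dots$
>
> (i) **Parameters:** Select $\mu_k\ge0$ and $\gamma_k\in(0,1)$.
>
> (ii) **Master step:** Solve (5) at $w_k$.
>
> (iii) **Subproblem steps:** Solve (7) at $w_k$.
>
> (iv) **Update:** Set $w_{k+1}=w_k+\Lambda_k\Delta w_k^G$, with $\Lambda_k$ from (8).

FIGURE 1. The Gauss-Seidel BDA of [2].

### 3.2. Starting point and parameters.

Fix $\kappa\ge1$ and $\hat\gamma\in(0,1)$. We require

$$r_0>0,\qquad \lambda_0=\sigma_0>0,\qquad r_0\ge(\varepsilon_0/\kappa)\,e, \tag{9}$$

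and, for all $k$,

$$0\le\mu_k\le\kappa\,\varepsilon_k\,r_k^T\sigma_k,\qquad \varepsilon_k\log^2\varepsilon_k\le1-\gamma_k\le1-\hat\gamma. \tag{10}$$

These conditions involve only computable quantities.

Condition (9) is easy to arrange. Given $w$ near $w^*$ with $\varepsilon>0$, raise to $\varepsilon$ every smaller entry of $r$ and $\sigma$, and then set $\lambda=\sigma$. By Proposition 4.1, this moves $w$ by $O(\varepsilon)$. The new point therefore satisfies (9) with a $\kappa$ that depends only on the problem.

## 4. Analysis of one iteration.

### 4.1. Nonsingularity of $M$ and $S$.

The first proposition is a case of a known error bound (Hager and Gowda [5]). The second rests on the splitting of the multiplier space used by Wright [12] and Vicente and Wright [11]. We prove both in the form needed here.

**Proposition 4.1.** *Under Assumptions A.1–A.3, $\ker K^*=\mathcal N$, and $\varepsilon=\Theta(d)$ near $w^*$.*

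*Proof.* Clearly $\mathcal N\subseteq\ker K^*$. Conversely, let $K^*\omega=0$. The second block row gives $\omega_\lambda=\omega_\sigma$. The fourth, with A.2, gives $(\omega_r)_{\mathcal A}=0$ and $(\omega_\sigma)_{\mathcal B}=0$. The remaining rows give $A^*\omega_z=\omega_r$ and $\omega_z^TH^*\omega_z=\omega_r^T\omega_\lambda=0$. By A.3, $\omega_z=0$. Hence $\omega_r=0$ and $\omega_\lambda\in V$.

Since $g(w^\circ;0)=0$, we have $g(w;0)=K^*(w-w^\circ)+o(d)$. The second claim follows because $w-w^\circ\in\mathcal N^\perp$, where $K^*$ is injective. □

**Proposition 4.2.** *Let Assumptions A.1–A.3 hold and fix $\beta\ge1$. Suppose that $w$ is close enough to $w^*$, that $s>0$ and $p\le\beta s$, and that $r_i\le\beta s$ for $i\in\mathcal A$. Then $K$, $M$, and $S$ are nonsingular, and:*

*(a) If $K\omega=b$, then $|\omega|+s\|\omega\|\le C\|b\|$.*

*(b) If $M\xi=b=(b_1,0,b_3,0)$, then $\|\xi_y\|\le C\|b\|$ and $\|\xi\|\le C(\|b\|+\|P_yb_3\|/s)$.*

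*Proof.* Let $K\omega=b=(b_1,b_2,b_3,b_4)$. Write $\omega=\omega'+(0,0,v,v)$ with $v\in V$ and $\omega'\in\mathcal N^\perp$, so that $|\omega|=\|\omega'\|$. Because $A-A^*=O(s)$ and $v_{\mathcal B}=0$,

$$K(0,0,v,v)=\big(-(A-A^*)^Tv,\ 0,\ 0,\ -Rv\big)=O(s\|v\|).$$

By Proposition 4.1 and continuity, $\|\omega'\|\le C\|K\omega'\|$. Thus

$$\|\omega'\|\le C(\|b\|+s\|v\|). \tag{11}$$

For $i\in\mathcal A$, eliminating $\omega_{r,i}$ from the last two block rows gives

$$\frac{r_i}{\sigma_i}\,(v_i+\omega'_{\sigma,i})=-b_{3,i}-\frac{b_{4,i}}{\sigma_i}-(A\omega'_z)_i .$$

Multiply by $v_i$ and sum over $\mathcal A$. Since $r_i/\sigma_i=\Theta(s)$, $v^Tb_3=v^TPb_3$, and $v^TA=v^T(A-A^*)$, we obtain

$$s\|v\|\le C\big(\|Pb_3\|+\|b_4\|+s\|\omega'\|\big). \tag{12}$$

The number $s\le\|w-w^*\|$ is small, so (11) and (12) yield

$$\|\omega'\|\le C\|b\|,\qquad\|\omega\|\le C\|b\|+C(\|Pb_3\|+\|b_4\|)/s. \tag{13}$$

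This proves (a). Taking $b=0$ shows that $K$ is nonsingular.

Restricted to directions with zero $x$-component, A.3 says that $H^*_{yy}$ is positive definite on $\{u:(A_y^*u)_{\mathcal A}=0\}$. The kernel computation in Proposition 4.1 and the argument above therefore apply to $M$, with $V_y$ and $P_y$ in place of $V$ and $P$. So $M$ is nonsingular, and the analogue of (13) gives (b). Finally, $\det K=\det M\det S$. □

### 4.2. Relationship to the SIPM.

Define

$$\mathcal C_\beta=\{w:\ r>0,\ \lambda=\sigma>0,\ \max\{p,t\}\le\beta s\}.$$

On this set, near $w^*$, we have $r^T\sigma=\Theta(s)$. The next proposition shows that the Gauss-Seidel direction obeys the same bound as the Newton direction in $z$, at the cost of an extra error $p^2/s$ in the other variables.

**Proposition 4.3.** *Let Assumptions A.1–A.3 hold, let $w\in\mathcal C_\beta$ be close enough to $w^*$, and let $0\le\mu\le\kappa\varepsilon r^T\sigma$. Then both $\Delta w^N$ and $\Delta w^G$ satisfy*

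$$\Delta\lambda=\Delta\sigma,\qquad\Sigma\Delta r+R\Delta\sigma=\mu e-R\sigma, \tag{14}$$

$$\|\Delta w\|=O(d),\qquad\|z+\Delta z-z^*\|=O(sd),\qquad|w+\Delta w-w^*|=O(sd+p^2/s). \tag{15}$$

*The term $p^2/s$ can be omitted for $\Delta w^N$. Under Condition C.1, it can also be omitted for $\Delta w^G$.*

*Proof.* Equations (14) are the second and fourth block rows of (6) and (7). Note also that $\mu=O(sd)$.

Put $\omega=w+\Delta w^N-w^\circ$. Then $K\omega=b$, where $b=K(w-w^\circ)-g(w;\mu)$ has the blocks

$$
\begin{aligned}
b_1&=H(z-z^*)-\nabla_z\ell(z,\lambda^\circ), & b_2&=0,\\
b_3&=c(z)-c(z^*)-A(z-z^*), & b_{4,i}&=-(r_i-r_i^*)(\sigma_i-\lambda_i^\circ)-\mu .
\end{aligned}
$$

Since $\nabla_z\ell(z^*,\lambda^\circ)=0$, A.1 gives $b_1=O(pd)$ and $b_3=O(p^2)$. In the product in $b_{4,i}$, one factor is at most $t$ in magnitude and the other is at most $d$. Thus $b=O(sd)$, and Proposition 4.2(a) gives

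$$|w+\Delta w^N-w^*|=O(sd),\qquad\|\Delta w^N\|=O(d),\qquad\|\Delta z^N\|\le p+O(sd)=O(s). \tag{16}$$

This settles the Newton direction.

Now write $\Delta w^G=\Delta w^N+(0,\xi)$. Subtracting (6) from (7) gives

$$M\xi=-\big(g_2(x+\Delta x,\hat y;\mu)-g_2(x,\hat y;\mu)+\hat A\Delta x\big).$$

The right side is a Taylor remainder of the form $(b_1',0,b_3',0)$ and has norm $O(\|\Delta x\|^2)$. By Proposition 4.2(b) and (16),

$$\|\xi_y\|=O(s^2),\qquad\|\xi\|=O(\|\Delta x\|^2/s)=O(p^2/s+sd^2).$$

Because $s\le d$ and $p^2/s\le\beta^2d$, this proves (15).

Finally, $b_3'=c(x+\Delta x,y)-c(x,y)-A_x\Delta x$. Under C.1, for every unit vector $v\in V_y$, the Hessian $\nabla^2_{xx}(v^Tc)$ is $O(s)$ on the segment from $(x,y)$ to $(x+\Delta x,y)$. Hence $P_yb_3'=O(s^3)$, and Proposition 4.2(b) gives $\|\xi\|=O(s^2)=O(sd)$. □

### 4.3. The effect of the step sizes.

Rule (8) shrinks all active slacks by nearly the same factor. This is what will keep the iterates in $\mathcal C_\beta$.

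**Proposition 4.4.** *Under the hypotheses of Proposition 4.3, let $\Delta w$ be any direction satisfying (14) and (15). Let $\gamma\in(0,1)$, $\theta=1-\gamma$, and $w^+=w+\Lambda\Delta w$. Then $r^+>0$ and $\lambda^+=\sigma^+>0$. Moreover, with $C$ independent of $\gamma$,*

$$\|w^+-w\|\le Cd,\qquad p^+\le Csd,\qquad|s^+-\theta s|\le Csd,\qquad t^+\le(\theta+Cd)t, \tag{17}$$

$$d^+\le(\theta+Cd)d+Cp^2/s. \tag{18}$$

*If $p^2/s$ can be omitted in (15), it can be omitted in (18).*

*Proof.* Positivity follows from (8), and $\alpha_\lambda=\alpha_\sigma$ follows from (14). The first two bounds in (17) follow from (15), since $z$ takes a full step.

By (14),

$$\frac{\Delta r_i}{r_i}+\frac{\Delta\sigma_i}{\sigma_i}=-1+\frac{\mu}{r_i\sigma_i},\qquad 0\le\mu=O(sd).$$

For $i\in\mathcal A$, the multiplier $\sigma_i$ is bounded away from zero, so

$$\Delta\sigma_i/\sigma_i=O(d),\qquad \Delta r_i/r_i=-1+O(d).$$

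For $i\in\mathcal B$, the slack $r_i$ is bounded away from zero, so

$$\Delta r_i/r_i=O(d),\qquad\Delta\sigma_i/\sigma_i\ge-1-Cd,\qquad\sigma_i+\Delta\sigma_i=O(sd).$$

It follows that $\alpha_r=\gamma+O(d)$ and $\alpha_\sigma\ge\gamma-Cd$. Consequently $r_i^+=(\theta+O(d))r_i$ for $i\in\mathcal A$. For $i\in\mathcal B$,

$$\sigma_i^+=(1-\alpha_\sigma)\sigma_i+\alpha_\sigma(\sigma_i+\Delta\sigma_i)\le(\theta+Cd)t .$$

This proves (17).

For (18), write

$$w^+-w^*=(I-\Lambda)(w-w^*)+\Lambda(w+\Delta w-w^*).$$

Since $\alpha_\lambda=\alpha_\sigma$, both $\Lambda$ and $I-\Lambda$ map $\mathcal N$ into itself. Therefore $d^+\le\|I-\Lambda\|\,d+|w+\Delta w-w^*|$. Now use $\|I-\Lambda\|\le\theta+Cd$, (15), and $s\le d$. □

## 5. Convergence of the Gauss-Seidel BDA.

### 5.1. The main theorem.

The term $p^2/s$ in (18) can be comparable to $d$, so a single iteration need not reduce the error. We will see that $p/s$ is small from the second iteration on, and that $t/s$ at most doubles over the whole run. The device of letting centrality deteriorate by a summable amount is familiar from the fast steps of Ralph and Wright [8].

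**Theorem 5.1.** *Let Assumptions A.1–A.3 hold, and fix $\kappa\ge1$ and $\hat\gamma\in(0,1)$. Suppose that $w_0$ is close enough to $w^*$ and satisfies (9), and that the parameters satisfy (10). Then the Gauss-Seidel BDA is well defined, $\sup_k\|w_k-w^*\|=O(\|w_0-w^*\|)$, and $w_k$ converges to a KKT point $\bar w=(z^*,r^*,\bar\lambda,\bar\lambda)$. Moreover:*

*(i) If $\gamma_k\to1$, then $\|w_{k+1}-\bar w\|/\|w_k-\bar w\|\to0$.*

*(ii) If $1-\gamma_k=O(\varepsilon_k\log^2\varepsilon_k)$, then $\|w_k-\bar w\|\le q^{\varphi^k}$ for some $q\in(0,1)$ and all large $k$.*

*(iii) If Condition C.1 also holds, then $\varphi$ can be replaced by $2$ in (ii).*

*The same statements hold for the SIPM, for which (iii) does not require Condition C.1.*

*Proof.* By (9) and Proposition 4.1, $\max\{p_0,t_0\}\le d_0\le\beta_0s_0$ for a constant $\beta_0\ge1$. Put $\beta=2\beta_0$. Fix a ball $U$ around $w^*$ on which §4 applies with this $\beta$, and let $C$ be the constant in (17) and (18). Define

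$$\theta_k=1-\gamma_k,\qquad\rho_k=Cd_k/\theta_k .$$

After shrinking $U$, (10) and Proposition 4.1 give $\rho_k\le C_1/\log^2d_k$ whenever $w_k\in U$.

Let $\nu=1-\hat\gamma/2$, and choose $\eta\in(0,1/5]$ with $\eta+4C\eta^2\le\hat\gamma/2$. Set

$$\bar d_k=(2+C\beta^2)\,\nu^{k-1}d_0,\qquad k\ge0 .$$

Both $\sum_k\bar d_k$ and $\sum_k1/\log^2\bar d_k$ tend to zero with $d_0$. We can thus take $w_0$ so close to $w^*$ that $\bar d_0<1$, that $\sum_kC_1/\log^2\bar d_k\le\eta$, and that $\|w_0-w^*\|+C\sum_k\bar d_k$ is less than the radius of $U$.

We claim that, for all $k$,

$$w_k\in U\cap\mathcal C_\beta\quad\text{and}\quad d_k\le\bar d_k. \tag{19}$$

This holds for $k=0$. Suppose that it holds up to $k$. Then $w_{k+1}$ is defined by Proposition 4.2 and lies in $U$ by (17). Also, $\sum_{j\le k}\rho_j\le\eta$. For $j\le k$, (17) gives

$$s_{j+1}\ge\theta_j(1-\rho_j)s_j,\qquad t_{j+1}\le\theta_j(1+\rho_j)t_j,\qquad p_{j+1}\le\theta_j\rho_js_j\le2\rho_js_{j+1}. \tag{20}$$

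Hence $p_{k+1}\le s_{k+1}$ and

$$\frac{t_{k+1}}{s_{k+1}}\le\beta_0\prod_{j\le k}\frac{1+\rho_j}{1-\rho_j}\le\beta_0\exp(3\eta)\le\beta ,$$

so $w_{k+1}\in\mathcal C_\beta$. If $k=0$, then (18) gives $d_1\le(2+C\beta^2)d_0=\bar d_1$. If $k\ge1$, then (18) and (20) give

$$d_{k+1}\le\theta_k(1+\rho_k)d_k+4C\rho_{k-1}^2s_k\le\nu d_k. \tag{21}$$

This proves (19).

By (17) and (19), the steps have total length $O(d_0)$. This gives the bound on $\sup_k\|w_k-w^*\|$ and the existence of a limit $\bar w$. The limit lies in $w^*+\mathcal N$ and has nonnegative multipliers, so it is a KKT point. For $k\ge1$, (21) yields

$$d_k\le\|w_k-\bar w\|\le C\sum_{j\ge k}d_j\le\frac{C}{1-\nu}\,d_k. \tag{22}$$

(i) Since $\rho_k\to0$ and $s_k\le d_k$, (21) shows that $d_{k+1}/d_k\to0$ when $\theta_k\to0$. Now apply (22).

(ii) Here $\theta_k=O(d_k\log^2d_k)$, so (17) and (21) give

$$d_{k+1}=O(d_k^2\log^2d_k+s_k),\qquad s_{k+1}=O(s_kd_k\log^2d_k). \tag{23}$$

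Let $D_k=\max\{d_k,s_k^{1/\varphi}\}$, which tends to zero. Then $d_{k+1}=O(D_k^\varphi)$ and $s_{k+1}=O(D_k^{1+\varphi}\log^2D_k)$. Because $1+\varphi=\varphi^2$, there is $C_2\ge1$ such that, for large $k$,

$$D_{k+1}\le C_2D_k^a\log^2D_k\qquad\text{with }a=\varphi. \tag{24}$$

Put $E_k=D_k\log^4D_k$. The function $u\mapsto u\log^4u$ is increasing near zero, and $4a>6$. Thus, for large $k$,

$$E_{k+1}\le C_2a^4D_k^a\log^6D_k\le E_k^a .$$

It follows that $d_k\le E_k\le q^{a^k}$ for some $q<1$ and all large $k$. Increasing $q$ absorbs the constant in (22).

(iii) Under C.1, the last term in (18) is absent. Hence $d_{k+1}=O(d_k^2\log^2d_k)$, which is (24) with $D_k=d_k$ and $a=2$. The same argument applies.

For the SIPM, Proposition 4.3 provides (14) and (15) without the term $p^2/s$, so the proof carries over. □

### 5.2. Discussion.

One rule that gives (i) and (ii) is

$$\mu_k=\varepsilon_k\,r_k^T\sigma_k/m,\qquad\gamma_k=1-\varepsilon_k\log^2\varepsilon_k .$$

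Under the LICQ, $\mathcal N=\{0\}$ and the limit is $w^*$ itself.

Equality constraints, including redundant ones, are covered by writing each as two inequalities. Adding a constant to both multipliers makes the pair strictly complementary and leaves the Lagrangian unchanged.

The golden ratio comes from a delay of one iteration. The linearization error $O(\|\Delta x\|^2)$ reaches the multipliers divided by the slack $s_k$, so they inherit an error of size up to $s_k$. That error limits the reduction of the slacks in the following iteration. Up to logarithms, (23) is the Fibonacci recursion $s_{k+1}\approx s_ks_{k-1}$.

## 6. A BDA with general subproblem solvers.

### 6.1. The algorithm.

Without a constraint qualification, the barrier subproblem may be infeasible for every $x$, so one cannot ask a solver to solve it. We replace the barrier by its primal-dual quadratic model. After the master step (5) at $w=w_k$, with $x^+=x+\Delta x$, the subproblem is

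$$\min_{u}\ f(u)=F(x^+,u)+\sum_{i=1}^m\Big[\frac{\sigma_i}{2r_i}\big(c_i(x^+,u)-r_i\big)^2-\frac{\mu}{r_i}\,c_i(x^+,u)\Big]. \tag{25}$$

This splits into $N$ independent unconstrained problems. We accept any $\tilde y$, however computed, such that

$$\|\nabla f(\tilde y)\|\le\kappa\varepsilon\,r^T\sigma,\qquad\|\tilde y-y\|\le(r^T\sigma)^{2/3}. \tag{26}$$

We then set

$$\tilde r=c(x^+,\tilde y),\qquad\tilde\lambda=R^{-1}\big(\mu e-\Sigma(\tilde r-r)\big),\qquad\Delta\hat y=(\tilde y,\tilde r,\tilde\lambda,\tilde\lambda)-\hat y, \tag{27}$$

and use this $\Delta\hat y$ in place of $\Delta\hat y^G$ in Figure 1.

The function $f$ is an augmented Lagrangian, and $\tilde\lambda$ is its usual first-order multiplier estimate: $\nabla f(\tilde y)=\nabla_y\ell(x^+,\tilde y,\tilde\lambda)$. Updating multipliers after only one step in $x$ is in the spirit of the diagonalized multiplier methods of Tapia [9].

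### 6.2. Convergence.

**Theorem 6.1.** *Under the hypotheses of Theorem 5.1, subproblem (25) has, at every iteration, a strict local minimizer satisfying (26). For every choice of points satisfying (26), all conclusions of Theorem 5.1 up to and including (ii) hold for the resulting BDA.*

*Proof.* The proof of Theorem 5.1 uses the direction only through (14) and (15). It therefore suffices to consider one $w\in\mathcal C_\beta$ near $w^*$, with $0\le\mu\le\kappa\varepsilon r^T\sigma$, and to establish existence together with these two properties. Property (14) is immediate from (27).

For any $\xi$, put $\Delta w=\Delta w^N+(0,\xi)$ and $h=\|\Delta z\|$. Let $T(\xi)=(T_1,0,T_3,0)$, where $T_1$ and $T_3$ are the remainders in the first-order Taylor expansions of $\nabla_y\ell$ and $r-c$ along $\Delta w$. Since $\ell$ is affine in $\lambda$ and $\|\Delta\lambda\|\le Cd+\|\xi\|$, we have, for small $h$,

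$$\|T_1\|\le Ch(h+d+\|\xi\|),\qquad\|T_3\|\le Ch^2. \tag{28}$$

By (6), the linearization of $g_2$ at $w$, evaluated at $w+\Delta w$, equals $M\xi$. The four blocks of $M\xi+T(\xi)$ are thus

$$\nabla_y\ell(z+\Delta z,\lambda+\Delta\lambda),\quad\Delta\lambda-\Delta\sigma,\quad r+\Delta r-c(z+\Delta z),\quad\mu e-R\sigma-\Sigma\Delta r-R\Delta\sigma .$$

The last three vanish exactly when $\Delta\hat y$ is the direction (27) generated by $\tilde y=y+\Delta y$. In that case,

$$M\xi=(\nabla f(\tilde y),0,0,0)-T(\xi). \tag{29}$$

*Existence.* Consider the compact convex set $\{\xi:\|\xi_y\|\le s,\ \|\xi\|\le\sqrt s\}$. On it, (16) and (28) give $h=O(s)$, $T=o(s)$, and $T_3=O(s^2)$. By Proposition 4.2(b), the continuous map $\xi\mapsto-M^{-1}T(\xi)$ sends the set into itself. Brouwer's theorem provides a fixed point. It yields a stationary point $\tilde y$ of $f$ with $\|\tilde y-y\|=O(s)$ and $\tilde\lambda-\lambda^*=o(1)$. Since $r^T\sigma=\Theta(s)$, this point satisfies (26).

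The Hessian of $f$ there is

$$\nabla^2_{yy}\ell(x^+,\tilde y,\tilde\lambda)+\sum_i\frac{\sigma_i}{r_i}\nabla_yc_i\nabla_yc_i^T .$$

By A.3 and Finsler's lemma, $H^*_{yy}+L\sum_{i\in\mathcal A}\nabla_yc_i(z^*)\nabla_yc_i(z^*)^T$ is positive definite for some $L>0$. Near $w^*$, we have $\sigma_i/r_i\ge L$ for $i\in\mathcal A$. By continuity, the Hessian is positive definite, so $\tilde y$ is a strict local minimizer.

*Estimates.* Now let $\tilde y$ be any point satisfying (26). Then $h=O(s^{2/3})$ and $\nabla f(\tilde y)=O(sd)$. Apply Proposition 4.2(b) to (29), use (28), and absorb the term $Ch\|\xi\|$ into the left side. This gives

$$\|\xi\|=O(sd+hd+h^2/s),\qquad\|\xi_y\|=O\big(sd+h(h+d+\|\xi\|)\big). \tag{30}$$

The first bound shows that $\|\xi\|=o(1)$, and the second then gives $\|\xi_y\|=O(sd)+o(h)$. By (16), $h\le p+O(sd)+\|\xi_y\|$. Hence $h=O(p+sd)=O(s)$. Substituting this into (30) gives

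$$\|\xi\|=O(sd+p^2/s)=O(d),\qquad\|\xi_y\|=O(sd).$$

Together with (16), these bounds prove (15). □

## 7. Sharpness.

### 7.1. The order cannot be improved.

Consider the convex problem

$$\min_{x,y}\ 2x\quad\text{s.t.}\quad x-\tfrac12x^2+y\ge0,\quad x-\tfrac12x^2-y\ge0. \tag{31}$$

Its minimizer is $(0,0)$, with multipliers $(1,1)$. Assumptions A.1–A.3 and the LICQ hold, whereas the SLICQ and C.1 fail.

Call $w$ *symmetric* if $y=0$, both slacks equal a scalar $r>0$, and all multipliers equal a scalar $\lambda=1+\delta>0$. At such a point, eliminating the slacks and multipliers reduces $K$ to the positive definite matrix $\operatorname{diag}(2\lambda+2\lambda(1-x)^2/r,\ 2\lambda/r)$, and $M$ to $2\lambda/r$. The iteration is therefore defined. By uniqueness of the direction, it preserves symmetry.

Put $h=\Delta x$ and $x^+=x+h$. The Newton equations are

$$(1-x)(\lambda+\Delta\lambda^N)=1+\lambda h,\qquad r+\Delta r^N=(1-x)x^++\tfrac12x^2,\qquad\lambda(r+\Delta r^N)+r\Delta\lambda^N=\mu .$$

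They give

$$\lambda\Big(1-x+\frac r{1-x}\Big)x^+=\mu+\frac{r\delta}{1-x}-\frac{\lambda x^2}2. \tag{32}$$

System (7) gives $\Delta r^G=\Delta r^N-h^2/2$ and $\Delta\lambda^G=\Delta\lambda^N+\lambda h^2/(2r)$. At a symmetric point, rule (8) shortens the step in $r$ or $\lambda$ only if that variable is decreasing. So, for every $\gamma\in(0,1)$,

$$r^+\ge x^+-\tfrac12(x^+)^2,\qquad\delta^+\ge\frac{x^++\delta h}{1-x}+\frac{\lambda h^2}{2r}. \tag{33}$$

Solving (25) exactly gives $\tilde y=0$ and produces the same iterates. The following bound thus also applies to the BDA of §6 with exact subproblem solutions.

**Theorem 7.1.** *Apply the Gauss-Seidel BDA to (31) from a symmetric point with $x_0>0$ and $r_0,\delta_0\ge0.9x_0$. There is $q_0>0$, depending only on $w_0$, with the following property. For all sequences $\mu_k\ge0$ and $\gamma_k\in(0,1)$ such that $\|w_k-w^*\|\le0.01$ for every $k$,*

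$$\|w_k-w^*\|\ge q_0^{\varphi^k}\qquad\text{for every }k.$$

*Proof.* Suppose that the current iterate satisfies

$$x>0,\qquad r\ge0.9x,\qquad\delta\ge0.9x. \tag{34}$$

The numbers $x$, $r$, $\delta$, and $|x^+|$ are at most $0.01$. Hence $\lambda x^2/2\le0.63\,r\delta$, and the coefficient of $x^+$ in (32) is positive and at most $1.03$. As $\mu\ge0$,

$$x^+\ge r\delta/3. \tag{35}$$

By the arithmetic-geometric mean inequality and (35),

$$\frac{\delta|h|}{1-x}\le\frac{h^2}{4r}+\frac{r\delta^2}{(1-x)^2}\le\frac{h^2}{4r}+0.1x^+ .$$

Thus (33) gives $r^+\ge0.9x^+$ and $\delta^+\ge0.9x^++h^2/(4r)$. In particular, (34) holds at every iterate.

If $x^+\le x/2$, then $h^2\ge x^2/4$. Otherwise, $\delta^+\ge0.45x\ge0.4x^2/r$. In both cases,

$$\delta^+\ge x^2/(16r). \tag{36}$$

Let $\Psi=x^\varphi\delta$ and $c_0=0.9^{\varphi-1}/(16\cdot3^\varphi)$. By (34)–(36) and $\varphi+1=\varphi^2$,

$$\Psi^+\ge\frac{r^{\varphi-1}\delta^\varphi x^2}{16\cdot3^\varphi}\ge c_0\,x^{\varphi+1}\delta^\varphi=c_0\Psi^\varphi .$$

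Equivalently, $c_0^\varphi\Psi^+\ge(c_0^\varphi\Psi)^\varphi$. With $q_0=c_0^\varphi\Psi_0$, we conclude that

$$\|w_k-w^*\|\ge x_k\ge c_0^\varphi\Psi_k\ge q_0^{\varphi^k}. \qquad\square$$

The symmetric points with $x_0=r_0=\delta_0\downarrow0$ satisfy (9) with a fixed $\kappa$. From these points, Theorems 5.1 and 7.1 show that the rule in §5.2 has R-order exactly $\varphi$, while the SIPM has R-order at least two.

### 7.2. The role of the remaining hypotheses.

Neither the lower bound on $r_0$ in (9) nor the lower bound on $1-\gamma_k$ in (10) can simply be deleted. In (31), fix $\delta$ and a small $x\ne0$, and let $r,\mu\to0$. By (32), $h$ tends to a nonzero limit, so $\delta^+\to\infty$ by (33). Thus a start arbitrarily close to $w^*$ with very small slacks can be sent arbitrarily far away.

Next, start from $x_0=r_0=\tau$ and $\delta_0=0$, with $\mu_0=\tau^3$ and $\tau>0$ small. Then $x_1<0$ by (32), so $r_0+\Delta r^G<0$ and $r_1=(1-\gamma_0)\tau$. The multipliers increase and take a full step, so $x_1$ and $\delta_1$ do not depend on $\gamma_0$. Letting $\gamma_0\to1$, with $\mu_1$ as in (10), produces the same failure one iteration later.

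Strict complementarity cannot be deleted either. Consider minimizing $(x^2+y^2)/2$ subject to $y\ge0$, from $x=0$ and $y=r=\lambda=\sigma=\tau$. For $\gamma\ge1/2$, the next iterate has the same form, with $\tau^+=\tau/2+\mu/(2\tau)\ge\tau/2$. Convergence is then at best linear.

## 8. The degenerate Schur approach.

The perturbed SIPM of [2, §7], which follows Vicente and Wright [11], works as follows. At the iterate $w$, it forms $\tilde w$ by raising to $\mu^{\min}>0$ every smaller entry of $r$ and $\sigma$. It then solves

$$K(\tilde w)\Delta w=-g(w;\mu)$$

through the Schur complement. For a fixed $\tau\in(1,2)$, it takes the full step if both $g(w+\Delta w;0)$ and the negative part of $(r+\Delta r,\lambda+\Delta\lambda,\sigma+\Delta\sigma)$ have norm at most $\varepsilon^\tau$. Otherwise it shortens the step.

Quadratic convergence is proved in [2, Theorem 7.1] under the LICQ for the problem and the Mangasarian-Fromovitz condition for the subproblems. Proposition 4.2 shows that neither is needed, in analogy with the result of Hager [4] for stabilized sequential quadratic programming.

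**Theorem 8.1.** *Let Assumptions A.1–A.3 hold, and fix $\kappa\ge1$. Suppose that $\varepsilon_k/\kappa\le\mu_k^{\min}\le\kappa\varepsilon_k$ and $0\le\mu_k\le\kappa\varepsilon_k^2$. If $w_0$ is close enough to $w^*$, then the perturbed SIPM is well defined. It either reaches a KKT point $(z^*,r^*,\bar\lambda,\bar\lambda)$ in finitely many steps or converges to one Q-quadratically.*

*Proof.* Let $w$ be near $w^*$ with $d>0$. By Proposition 4.1, $\mu^{\min}=\Theta(d)$. Since $w^\circ$ has nonnegative slacks and multipliers, $\tilde w-w=O(d)$. Also, $\tilde r_i=\Theta(d)$ for $i\in\mathcal A$. Hence Proposition 4.2 applies at $\tilde w$, and the step is defined. By A.1,

$$K(\tilde w)(w+\Delta w-w^\circ)=K(\tilde w)(w-w^\circ)-g(w;\mu)=O(d^2).$$

Proposition 4.2(a) gives $|w+\Delta w-w^*|=O(d^2)$ and $\|\Delta w\|=O(d)$. So $w+\Delta w$ is within $O(\varepsilon^2)$ of a KKT point, and the full step is taken.

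If $w_0$ is close enough to $w^*$, induction now shows that the iterates stay near $w^*$, with $d_{k+1}\le Cd_k^2\le d_k/2$ and $\|w_{k+1}-w_k\|\le Cd_k$. They converge to a KKT point $\bar w\in w^*+\mathcal N$. As in (22), $\|w_k-\bar w\|=\Theta(d_k)$, which gives the quadratic rate. □

## 9. Conclusions.

Under Assumptions A.1–A.3, the Gauss-Seidel BDA needs no constraint qualification for local superlinear convergence, provided that the starting point and parameters satisfy (9) and (10) and $\gamma_k\to1$. The step-size rule keeps the active slacks comparable, and these slacks regularize the singular subproblem matrices. The same holds when the subproblems (25) are solved by any method that meets test (26). What is lost without the SLICQ is speed: the order guaranteed by our parameter rule drops from two to $(1+\sqrt5)/2$, and on example (31) no choice of parameters that keeps the iterates near the solution recovers the loss. We have not addressed convergence from remote starting points.
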